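# Positive Quadratic Integer Systems Are Undecidable, and Controlled Linear Programs with Integer Coefficients Are NP-Complete

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A controlled linear program consists of constraints $x_i \le p(\mathbf{x})+w$, some of which are chosen by a controller. Björklund, Nilsson, Svensson, and Vorobyov proposed that nonnegativity of the coefficients of $p$ separates the manageable cases from the hard ones. We show that nonnegative integer coefficients are already enough for hardness, in degree one and in degree two.

Our main theorem reduces Hilbert's tenth problem to systems of constraints $x_i^e \le p(\mathbf{x})+w$ over the natural numbers. Here $e\in\{1,2\}$, $w\in\mathbb{Z}$, and $p$ has degree at most two and nonnegative integer coefficients. No controller is needed, and the theorem also holds with all inequalities reversed.

The linear controlled problem is NP-complete even if every right-hand side contains at most one variable and all coefficients equal 1, except for a single 2. Hence it is not in coNP unless NP = coNP, contrary to an earlier claim. It has no subexponential algorithm unless the Exponential Time Hypothesis fails.

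Both results apply to interval analysis of integer programs. Whether the least interval invariant bounds a variable from above is NP-complete for two-variable programs with addition and comparisons. It is undecidable for programs with more variables that also use multiplication and integer square roots.

**Contents**

1. Introduction
2. Positive Constraints
3. The Integer Controlled LP Problem is NP-Complete
4. Positive Quadratic Systems are Undecidable
5. Applications to Interval Analysis
6. Conclusions

## 1 Introduction

Take a system of inequalities, each of which bounds one unknown from above by a nondecreasing function of the unknowns. Such a system looks benign, since the pointwise maximum of two solutions is again a solution. The same goes for lower bounds and minima. Here is a familiar example.

**Interval Analysis.** Given a program, find for every variable and program point an interval containing all values the variable takes there [7]. The assignment $x:=y+z$ requires the upper ends of the intervals to satisfy $u_x\ge u_y+u_z$. Other statements give other nondecreasing right-hand sides. The best result of the analysis is the least solution of these constraints. Plain iteration need not reach it in finite time, so analyzers usually settle for a larger solution.

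Can the extreme solution of such a system always be computed? When it can, how fast?

Björklund, Nilsson, Svensson, and Vorobyov [3] studied the linear case as the *Controlled LP-Problem*. The constraints are $x_i\le p(\mathbf{x})+w$ with nonnegative coefficients, and for some variables a controller decides which constraint to impose. The problem contains mean payoff, discounted payoff, and simple stochastic games. (Polynomial algorithms for these games appeared in a 2026 preprint of OpenAI; see the account in [1]. We do not use them.) It is shown in [3] that negative coefficients make the problem NP-hard, while Theorem 8.1 there asserts that the case of nonnegative integer coefficients lies in NP∩coNP. The report asks whether this case can be solved in expected subexponential time, and whether the whole nonnegative case is in coNP.

Work on interval analysis pointed in the same direction. Polynomial algorithms exist when intervals are intersected only with constants [17, 13, 8]. Gawlitza and Seidl [9] solve interval equations exactly by strategy iteration, even with arbitrary intersections and full multiplication; see [16] for recent work on this method.

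In this paper we prove three results.

1. The Controlled LP-Problem with nonnegative integer coefficients is NP-complete (Section 3). So both questions of [3] have negative answers, assuming the randomized Exponential Time Hypothesis and NP ≠ coNP, respectively.
2. If the variables range over $\mathbb{N}$, and we allow products on the right and squares on the left, then feasibility is undecidable, even without a controller (Section 4). This is the main result.
3. Deciding whether interval analysis bounds a variable from above is NP-complete for programs with addition and comparisons. It is undecidable once multiplication and integer square roots are added (Section 5).

The proofs share one device. We store a number $t$ as a pair $(m+t,\,m-t)$ around a center $m$. The pair is negated by swapping its members, which takes no negative coefficient. The difficulty is to force two variables to be symmetric around a third, because only one of the inequalities $a+b\le 2m$ and $a+b\ge 2m$ has the permitted form. In the linear case one doubling suffices, but it gives only a bounded amount of information. For unbounded $t$ we use the rounding errors of fractional powers. Near a perfect cube, three ways of squaring an integer give an exact arithmetic progression.

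Hardness was known for monotone linear constraints that involve rounding, from Lagarias [12] and Bordeaux et al. [5]. In Section 3 the variables are real and nothing is rounded. Chatterjee et al. [6] prove NP-completeness for min-max *equations* with nonnegative coefficients, where each constraint acts in both directions. Bodirsky and Mamino [4] place translation-invariant max-closed linear constraints in NP∩coNP. The closest undecidability result we know is Monniaux's [15], on polyhedral invariants for programs with nonlinear tests. A polyhedron can record a computation in its faces, whereas a box has only two numbers per variable.

Some ingredients are borrowed. The folding map of Section 3.1 is familiar from [2, 18]. Keeping a quantity together with its negation is the double-rail trick of monotone circuits. Hrubeš [10] hides negative coefficients under a large positive term in another setting.

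**Notations, Conventions.** We put $\mathbb{N}=\{0,1,\dots\}$ and write numbers in binary. Constants hidden in $O(\cdot)$ are absolute. ETH stands for the Exponential Time Hypothesis.

## 2 Positive Constraints

**Definition 2.1 (Controlled LP-Problem [3])** *An instance has real variables $x_i$, some of them* controlled*. Each variable has one or more constraints $x_i\le p(\mathbf{x})+w$, where $p$ is linear and homogeneous with nonnegative coefficients. A* strategy *keeps exactly one constraint of each controlled variable and all constraints of the others. Its* value *is the supremum of $\sum_i x_i$ subject to the constraints kept. The question is whether some strategy has value above a given bound.*

Constraints of controlled variables are *optional*, and the rest are *compulsory*. The constants $w$ are *weights*. A strategy with a finite value is *stable* if, at its optimal solution, each controlled variable uses a constraint with the largest right-hand side. In the *Integer* Controlled LP-Problem all coefficients and weights are integers; the variables remain real.

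**Definition 2.2 (Positive Quadratic System)** *Fix $\lhd$ to be either $\le$ or $\ge$. A* positive quadratic system *is a finite set of constraints of the forms*

$$x\lhd w,\qquad x\lhd y+w,\qquad x\lhd y+z,\qquad x\lhd y\cdot z,\qquad x^2\lhd y, \tag{1}$$

*where the variables range over $\mathbb{N}$ and $w\in\mathbb{Z}$.*

All constraints of a system use the same $\lhd$. For $\le$ the solutions are closed under maximum. For $\ge$ they are closed under minimum, so a feasible system has a least solution.

**Definition 2.3** *A pair $(a,b)$* carries $t$ around $m$ *if $a=m+t$ and $b=m-t$.*

## 3 The Integer Controlled LP Problem is NP-Complete

**Theorem 3.1** *The Integer Controlled LP-Problem is NP-complete. This holds even if every right-hand side contains at most one variable, with coefficient 1 in all constraints but one and coefficient 2 in that one.*

### 3.1 Folding

Fix $n\ge1$. For real $t$ define

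$$s_1(t)=t,\qquad s_{k+1}(t)=|s_k(t)|-2^{n-k}\quad(1\le k<n). \tag{2}$$

**Lemma 3.2** *For all signs $\varepsilon_1,\dots,\varepsilon_n\in\{-1,1\}$ there is an odd integer $t$ with $|t|<2^n$ such that $\varepsilon_k s_k(t)\ge1$ for every $k$, and $|s_n(t)|=1$.*

**Proof.** Put $s_n=\varepsilon_n$ and $s_k=\varepsilon_k(s_{k+1}+2^{n-k})$ for $k<n$. By downward induction, $s_k$ is odd and $1\le\varepsilon_ks_k\le 2^{n-k+1}-1$. These numbers therefore satisfy (2) with $t=s_1$. □

### 3.2 The Reduction

**Proof of Theorem 3.1.** For membership in NP, guess a strategy and solve its linear program.

For hardness, let $\phi$ be a 3-CNF formula with variables $X_1,\dots,X_n$ and clauses $C_1,\dots,C_r$. Build the following instance, where $1\le k<n$ and $1\le j\le r$.

| Variable | Controlled | Constraints |
|---|---|---|
| $t$ | yes | $t\le-2^n$; $\ t\le u$ |
| $a_1$ | no | $a_1\le 2t$ |
| $b_1$ | no | $b_1\le0$ |
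| $a_{k+1}$ | yes | $a_{k+1}\le a_k-2^{n-k}$; $\ a_{k+1}\le b_k-2^{n-k}$ |
| $b_{k+1}$ | no | $b_{k+1}\le a_k+2^{n-k}$; $\ b_{k+1}\le b_k+2^{n-k}$ |
| $c_j$ | yes | $c_j\le a_i-1$ for each $X_i\in C_j$; $\ c_j\le b_i-1$ for each $\neg X_i\in C_j$ |
| $u$ | no | $u\le2^n$; $\ u\le c_j$ for each $j$ |

Without the constraints of $t$ the system is acyclic. So once $t$ is fixed, every other variable $v$ has a largest possible value $\bar v(t)$. We find it by going down the table, taking maxima at controlled variables and minima at the others. One selection of constraints attains all these values together, and each is nondecreasing in $t$.

We claim that

$$\bar a_k(t)=t+s_k(t),\qquad \bar b_k(t)=t-s_k(t).$$

This is clear for $k=1$. The maximum and minimum of $t+s_k$ and $t-s_k$ are $t+|s_k|$ and $t-|s_k|$, so (2) gives the induction step.

Hence $t\le\bar c_j(t)$ exactly when $C_j$ contains a literal $X_i$ with $s_i(t)\ge1$, or a literal $\neg X_i$ with $s_i(t)\le-1$.

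A number $t>-2^n$ occurs in a feasible point of some strategy if and only if $t\le\bar u(t)$. In that case the assignment "$X_i$ is true iff $s_i(t)>0$" satisfies $\phi$. Conversely, Lemma 3.2 turns a satisfying assignment into a number $t>-2^n$ with $t\le\bar u(t)$.

The function $V(t)=t+\sum_{v\ne t}\bar v(t)$ is strictly increasing, and $V(-2^n)$ is computable in polynomial time. Some strategy has value above $V(-2^n)$ if and only if $\phi$ is satisfiable. □

The report [3] adopts two further conventions, and neither affects the proof. First, controlled and uncontrolled variables alternate. This is arranged by inserting copies $v'\le v$, which only add nondecreasing terms to $V$. Second, there are *retreats*: an optional constraint $v\le-M$ for each controlled variable, and a compulsory constraint $v\le M$ for each uncontrolled one. With $M\ge2^{n+2}$ they leave every $\bar v(t)$ nondecreasing, and unchanged for $|t|\le2^n$.

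**Corollary 3.3** *For the instances of Theorem 3.1 the following hold.*

1. *The problem is not in coNP unless NP = coNP.*
2. *Under ETH, no algorithm solves instances with $N$ constraints and bit length $L$ in time $2^{o(N)}L^{O(1)}$. Under randomized ETH, the same holds for expected time.*

**Proof.** The first claim is immediate. For the second, the reduction has $N=O(n+r)$ and weights of $O(n)$ bits. By the sparsification lemma [11], ETH excludes a $2^{o(n+r)}$ algorithm for 3-SAT, and likewise in the randomized case. An expected-time algorithm becomes a bounded-error one when stopped after three times its expected running time. □

### 3.3 Counterstrategies Do Not Certify Optimality

Corollary 3.3 conflicts with [3, Theorem 8.1], so we point out where that argument fails. Its certificate keeps one tight compulsory constraint per uncontrolled variable. The verifier then checks that the controller cannot make the remaining system unbounded. Such a certificate need not exist. Consider

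$$\text{optional: }\begin{cases}x\le0\\ x\le y\end{cases}\qquad\qquad \text{compulsory: }\begin{cases}y\le1\\ y\le2x-5.\end{cases}$$

Choosing $x\le y$ gives $5\le x\le1$, so the optimum is $x=0$, $y=-5$. The only tight compulsory constraint is $y\le2x-5$. If we keep it alone, every point with $x=y\ge5$ becomes feasible. If we keep $y\le1$ alone, the optimum rises to $x=y=1$. Neither choice certifies the true optimum.

## 4 Positive Quadratic Systems are Undecidable

**Theorem 4.1** *Let $\lhd$ be either $\le$ or $\ge$, and let $W\subseteq\mathbb{N}$ be recursively enumerable. There is a positive quadratic system $S(\theta)$, which depends on $\theta\in\mathbb{N}$ only through one weight equal to $\theta$ and one equal to $-\theta$, such that*

$$S(\theta)\text{ has a solution in }\mathbb{N}\iff\theta\in W.$$

*For $\theta\in W$ there is a solution in which every variable squared in a left-hand side is positive.*

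Taking $W$ to be the halting set shows that feasibility is undecidable. It also shows that the smallest solutions are not bounded by any computable function of $\theta$. Two varying weights are necessary, since feasibility is monotone in any single weight. Integrality is necessary too, since the theory of the real field is decidable.

We treat both choices of $\lhd$ together.

### 4.1 Separated Constraints

Call a polynomial *ascending* if it is a sum of products of univariate integer polynomials with positive leading coefficients. For example, $y^2-y+4m^6v$ is ascending, and so is every polynomial with coefficients in $\mathbb{N}$. A *separated constraint* has the form

$$q(x)\lhd P(\mathbf{y}),$$

where $q$ is any integer polynomial in one variable and $P$ is ascending. The variable $x$ may occur in $\mathbf{y}$.

**Lemma 4.2** *Let $T$ be a finite system of separated constraints. For every sufficiently large integer $c\ge1$ there is a positive quadratic system $T'$, with additional variables, whose solutions project exactly onto the integer solutions of $T$ with all variables at least $c$. Each of these extends to a solution of $T'$ in which the variables squared in left-hand sides are positive.*

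**Proof.** Choose $j\ge1$ with $2^j>\deg q$, and rewrite a constraint as

$$x^{2^j}\lhd P(\mathbf{y})+\bigl(x^{2^j}-q(x)\bigr).$$

The right-hand side is ascending. A univariate polynomial with positive leading coefficient has nonnegative Taylor coefficients at every sufficiently large integer $c$. Hence the right-hand side is a polynomial $R$ with coefficients in $\mathbb{N}$, evaluated at the numbers $y-c$, where $y$ runs over the variables of $T$.

For each such $y$ add a variable $y'$ with $y'\lhd y-c$. If $\lhd$ is $\ge$, also add $y\ge c$. If $\lhd$ is $\le$, this bound follows from $y'\ge0$.

Evaluate $R$ at the variables $y'$ by a sequence of assignments of constants, sums, and products to fresh variables. Write $\lhd$ for each assignment sign, and call the last variable $v_j$. Finally add

$$x^2\lhd v_1,\quad v_1^2\lhd v_2,\quad\dots,\quad v_{j-1}^2\lhd v_j.$$

All these constraints have the forms (1). Sums and products are nondecreasing on $\mathbb{N}$, so every solution satisfies the rewritten constraint. Conversely, given a solution of $T$ with all variables at least $c$, put $y'=y-c$, evaluate $R$ exactly, and put $v_i=x^{2^i}$ for $i<j$. □

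Let $f$ and $g$ be univariate integer polynomials with positive leading coefficients. Then $f(x)\le g(y)$ is a separated constraint for *both* choices of $\lhd$, since it can be read from either side. In particular, equations $f(x)=g(y)$ are available.

Rounded fractional powers are available as well. For positive integers $\lambda,\alpha,\beta$, write

$$y\approx3(x/\lambda)^{\alpha/\beta}$$

to say that the two sides differ by at most $1/2$. On positive integers $x,y$ this is equivalent to the two separated constraints

$$\lambda^\alpha(2y-1)^\beta\le6^\beta x^\alpha\le\lambda^\alpha(2y+1)^\beta.$$

### 4.2 Creating a Pair

The next system takes an integer $x$ slightly above a cube and computes $3x^2$ in three ways. The first is exact. The other two pass through a rounded power of $x$.

$$\begin{gathered} m^9\le x\le m^9+m,\qquad y\approx3x^{4/3},\qquad z\approx3x^{5/3},\\ a=3x^2,\qquad m'\approx3(y/3)^{3/2},\qquad b\approx3(z/3)^{6/5}. \end{gathered} \tag{3}$$

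By Section 4.1, it consists of separated constraints.

**Lemma 4.3** *There is an absolute constant $\mu$ with the following property. For every integer $m\ge\mu$ and every $\eta\in\{0,\dots,m\}$, system (3) has exactly one solution in positive integers with $x=m^9+\eta$. In this solution $(a,b)$ carries $\eta^2$ around $m'$, and all variables are at least $m$. Moreover, with $B=m^3$,*

$$y=3B^4+4B\eta,\qquad 3(y/3)^{3/2}=m'+O(1/m). \tag{4}$$

**Proof.** Write $x=B^3(1+h)$, where $0\le h=\eta/B^3\le m^{-8}$. Taylor expansion gives

$$3x^{4/3}=3B^4+4B\eta+O(\eta^2/B^2),\qquad 3x^{5/3}=3B^5+5B^2\eta+O(\eta^2/B).$$

Both errors are $O(1/m)$, hence below $1/4$ when $\mu$ is large. Rounding removes them, and

$$y=3B^4+4B\eta=3B^4\bigl(1+\tfrac43h\bigr),\qquad z=3B^5+5B^2\eta=3B^5\bigl(1+\tfrac53h\bigr).$$

Now expand to second order:

$$\bigl(1+\tfrac43h\bigr)^{3/2}=1+2h+\tfrac23h^2+O(h^3),\qquad \bigl(1+\tfrac53h\bigr)^{6/5}=1+2h+\tfrac13h^2+O(h^3).$$

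Multiply by $3B^6$, and note that $B^6h^2=\eta^2$ and $B^6h^3\le m^{-6}$. Rounding again removes the errors, which leaves

$$\begin{aligned} a&=3B^6+6B^3\eta+3\eta^2,\\ m'&=3B^6+6B^3\eta+2\eta^2,\\ b&=3B^6+6B^3\eta+\eta^2. \end{aligned}$$

All the claims follow. □

### 4.3 Moving a Pair

Lemma 4.3 replaces the center $m$ by a much larger center $m'$. Pairs created earlier must be moved to the new center, because a separated constraint allows arbitrary signs in only one variable. For this we use the ascending polynomial

$$D(v)=(y^2-y)+(3m^{12}-4m^7)+4m^6v.$$

Given a pair of variables $(u,v)$, introduce $d_1,d_2,u',v'$ with the separated constraints

$$\begin{gathered} d_1\lhd D(u),\qquad d_2\lhd D(v),\\ u'\approx3(d_1/9)^{3/4},\qquad v'\approx3(d_2/9)^{3/4},\qquad 2m'\lhd u'+v'. \end{gathered} \tag{5}$$

**Lemma 4.4** *The constant $\mu$ can be chosen so that the following also holds. Let $m\ge\mu$, take a solution of (3) in positive integers, and let the positive integers $(u,v)$ carry $t$ around $m$. Then in every solution of (5) in positive integers, $(u',v')$ carries $t$ around $m'$. There is such a solution with $d_1,d_2,u',v'\ge m$.*

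**Proof.** Since $u$ and $v$ are positive, $|t|<m$. By (4),

$$D(m\pm t)=y^2-y+3B^4\pm4B^2t=y^2\pm4B^2t-4B\eta.$$

Put $g(d)=3(d/9)^{3/4}$. Then $g(y^2)=m'+O(1/m)$, again by (4). Every $d$ between $y^2$ and $D(m\pm t)$ equals $9B^8(1+O(m^{-8}))$. For such $d$,

$$g'(d)=\tfrac14(d/9)^{-1/4}=\frac{1+O(m^{-8})}{4B^2}.$$

The mean value theorem and the bound $\eta/B\le m^{-2}$ give

$$g\bigl(D(m\pm t)\bigr)=m'\pm t+O(1/m). \tag{6}$$

Choose $\mu$ so that this error is below $1/4$.

Suppose $\lhd$ is $\le$. Since $g$ is increasing, (5) and (6) imply $u'\le m'+t+3/4$. Thus $u'\le m'+t$, by integrality. In the same way $v'\le m'-t$. The constraint $2m'\le u'+v'$ turns both bounds into equalities.

If $\lhd$ is $\ge$, the same reasoning gives $u'\ge m'+t$ and $v'\ge m'-t$. Now $2m'\ge u'+v'$ forces equality.

For existence, take $d_1=D(u)$, $d_2=D(v)$, $u'=m'+t$, and $v'=m'-t$. By (6) these numbers sat (5), and they exceed $m$. □

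### 4.4 Testing an Equation

**Lemma 4.5** *For every $f\in\mathbb{Z}[t_0,\dots,t_k]$ there are two separated constraints in $m,a_0,b_0,\dots,a_k,b_k$ with the following property. If each $(a_i,b_i)$ carries $t_i$ around $m$, then both constraints hold exactly when $f(t_0,\dots,t_k)=0$.*

**Proof.** We work modulo the identities $a_i+b_i=2m$. Call a polynomial *representable* if it equals $P-q(m)$, where $q\in\mathbb{Z}[m]$ and $P$ has coefficients in $\mathbb{N}$. Representable polynomials are closed under addition and under multiplication by $m$.

For every monomial $\pi$ in the $a_i$, the polynomial $-\pi$ is representable. This is clear for $\pi=1$, and the induction step is

$$-a_i\pi=b_i\pi+2m\cdot(-\pi).$$

After substituting $t_i=a_i-m$, both $f$ and $-f$ are sums of terms $\pm m^j\pi$. Hence $f=P_1-q_1(m)$ and $-f=P_2-q_2(m)$ are representable. The constraints $q_1(m)\lhd P_1$ and $q_2(m)\lhd P_2$ say that $0\lhd f$ and $0\lhd-f$. □

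### 4.5 Assembling the System

**Proof of Theorem 4.1.** The Davis–Putnam–Robinson–Matiyasevich theorem [14] gives an integer polynomial $H$ such that $\theta\in W$ iff $H(\theta,\mathbf{v})=0$ for some tuple $\mathbf{v}$ of natural numbers. Every natural number is a sum of four squares. So there are $k\ge1$ and an integer polynomial $f$ such that

$$\theta\in W\iff f(\theta,\eta_1^2,\dots,\eta_k^2)=0\ \text{ for some }\eta_1,\dots,\eta_k\in\mathbb{N}. \tag{7}$$

We build a system $T$ of separated constraints in $k$ stages, with centers $m_1,\dots,m_{k+1}$. Stage $i$ contains a fresh copy of (3) with $m=m_i$ and $m'=m_{i+1}$. It also contains a copy of (5) for each of the $i-1$ pairs produced by stage $i-1$. Thus stage $i$ produces $i$ pairs, one new and $i-1$ moved.

Call the pairs of the last stage $(a_1,b_1),\dots,(a_k,b_k)$, in order of creation. Add two variables $a_0,b_0$ and the constraint

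$$2m_{k+1}\lhd a_0+b_0. \tag{8}$$

Complete $T$ with the two constraints of Lemma 4.5 for $f$, with center $m_{k+1}$. Note that $T$ does not depend on $\theta$.

Apply Lemma 4.2 to $T$ with some $c\ge\mu$. The system $S(\theta)$ consists of $T'$ and

$$a_0\lhd m_{k+1}+\theta,\qquad b_0\lhd m_{k+1}-\theta. \tag{9}$$

Suppose $S(\theta)$ has a solution. It gives a solution of $T$ with all variables at least $\mu$. By Lemmas 4.3 and 4.4 and induction on the stage, there are $\eta_1,\dots,\eta_k\in\mathbb{N}$ such that $(a_i,b_i)$ carries $\eta_i^2$ around $m_{k+1}$. By (8) and (9), $(a_0,b_0)$ carries $\theta$ around $m_{k+1}$. Lemma 4.5 and (7) now give $\theta\in W$.

Conversely, let $\theta\in W$ and take $\eta_1,\dots,\eta_k$ from (7). Choose $m_1\ge\max(c+\theta,\eta_1,\dots,\eta_k)$. At stage $i$ use the solutions given by Lemmas 4.3 and 4.4 for $\eta=\eta_i$. This is possible because $m_i\ge m_1$. Put $a_0=m_{k+1}+\theta$ and $b_0=m_{k+1}-\theta$. Then $T$ and (9) hold, and all variables are at least $c$. Lemma 4.2 extends this to a solution of $S(\theta)$ with the required positivity. □

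## 5 Applications to Interval Analysis

A *program* is a finite digraph with a start node and finitely many integer variables, initially zero. Each edge carries one statement.

- The *linear* statements are $x:=c$, $\ x:=y+c$, $\ x:=y+z$, the swap of two variables, and the tests $x\le y+c$ and $x\ge c$, where $c\in\mathbb{Z}$.
- The *nonlinear* statements are $x:=y\cdot z$ and $x:=\lfloor\sqrt y\rfloor$.

A failed test blocks its edge, as does the square root of a negative number.

A *box* is a product of integer intervals, possibly empty or unbounded. An *interval invariant* assigns a box to each node so that the start box contains the initial state, and each statement maps the box at its tail into the box at its head. Invariants contain all reachable states and are closed under intersection. Exact interval analysis asks for the least one.

**Definition 5.1 (Interval Boundedness)** *Given a program, a node, and a variable $x$, decide whether the least interval invariant bounds $x$ from above at that node.*

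Equivalently, we ask whether some interval invariant does so.

### 5.1 Linear Statements

**Theorem 5.2** *Interval Boundedness is NP-complete for programs with linear statements. This holds even with two variables and only one statement of the form $x:=y+z$.*

**Proof.** For membership, guess which boxes are empty and which endpoints are infinite. The condition on each edge is then a Boolean combination of linear inequalities between the finite endpoints. Integer satisfiability of such conditions is in NP.

For hardness, take $\phi$ as in Section 3.2. For a clause $C$, let $\delta_k^+$ be 1 if $X_k\in C$ and 0 otherwise. Define $\delta_k^-$ in the same way for $\neg X_k$. Put $c_k=2^{n-k-1}$ for $k<n$, and $c_n=0$.

The program sets $x:=-2^{n-1}$ and enters a node $L$. From $L$ it executes

$$x:=x+x;\qquad x:=x+1;\qquad y:=0.$$

It then chooses a clause $C$, performs steps $k=1,\dots,n$ for that clause, and returns to $L$. Step $k$ has two branches:

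- test $x>y$; then $x:=x-\delta_k^+-c_k$ and $y:=y-\delta_k^++c_k$;
- test $x<y$; swap $x$ and $y$; then $x:=x-\delta_k^--c_k$ and $y:=y-\delta_k^-+c_k$.

Suppose $x=t$ at $L$. Before step $k$ the difference $x-y$ is the odd number $s_k=s_k(2t+1)$. Read the signs of the $s_k$ as a truth assignment, and let $j$ be the number of literals of $C$ it makes true. After step $n$ we have $x+y=2t+1-2j$ and $x-y=|s_n|$. So the program returns to $L$ with

$$x=t-j+\frac{1+|s_n|}{2}. \tag{10}$$

If $\phi$ is unsatisfiable, we can always choose a clause with $j=0$. Then $x$ increases in every round, and no invariant bounds it.

Now let $\phi$ be satisfiable. By Lemma 3.2 there is an integer $t\ge-2^{n-1}$ for which $|s_n|=1$ and $j\ge1$ for every clause. Assign the box $x\le t$ to $L$. We extend this to an invariant. Let $Q(\alpha,\beta)$ denote the box $x\le\alpha,\ y\le\beta$. The first three statements lead to $Q(2t+1,0)$.

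We claim that for $\alpha\ne\beta$, step $k$ leads from $Q(\alpha,\beta)$ into $Q(\alpha',\beta')$, where $(\alpha',\beta')$ is the result of executing the step on $(\alpha,\beta)$. Let $\alpha>\beta$; the other case is symmetric. The first branch leads to $Q(\alpha',\beta')$. The second branch passes through $Q(\beta-1,\beta)$ and ends in

$$Q\bigl(\beta-\delta_k^--c_k,\ \beta-1-\delta_k^-+c_k\bigr).$$

This box lies in $Q(\alpha',\beta')$, because $\beta\le\alpha-1$ and $\delta_k^\pm\in\{0,1\}$.

The corners of the boxes therefore follow the execution that starts from $x=t$. By (10), every clause returns to $L$ inside the box $x\le t$. □

### 5.2 Products and Square Roots

**Theorem 5.3** *Interval Boundedness is undecidable for programs with linear and nonlinear statements, even for one fixed program in which only the constants vary. In particular, the least interval invariant of such programs is not computable.*

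**Proof.** Take $S(\theta)$ from Theorem 4.1, for the halting set and for $\ge$. Replace each constraint $x^2\ge y$ by

$$y'\ge y-1,\qquad x'\ge\lfloor\sqrt{y'}\rfloor,\qquad x\ge x'+1,$$

with fresh variables $x',y'$. Over $\mathbb{N}$, these can be satisfied exactly when $x^2\ge y$ and $x\ge1$. By the last sentence of Theorem 4.1, feasibility is unchanged. Add a variable $\sigma$ with $\sigma\ge x$ for every other variable $x$.

Every constraint now reads $x\ge F(\mathbf{x})$, with $F$ nondecreasing on $\mathbb{N}$. Build a program with a start node $L$ and, for each constraint, a cycle through $L$ that executes $x:=F(\mathbf{x})$. Precede each assignment $x:=y+w$ by the test $y\ge-w$. The constant right-hand sides in our system are nonnegative, so all variables stay in $\mathbb{N}$.

If the system has a solution $\mathbf{u}$, then every cycle maps the box $\mathbf{0}\le\mathbf{x}\le\mathbf{u}$ into itself. Use this box at $L$, and its intersection with the test at each intermediate node. This is an interval invariant that bounds $\sigma$.

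If the system has no solution, then every state violates some constraint. The corresponding cycle is enabled, increases one variable, and leaves the others unchanged. Repeating this makes some variable arbitrarily large. That variable can be copied to $\sigma$ at any time, so no invariant bounds $\sigma$ at $L$. □

In both reductions, the variable is either bounded by an interval invariant or unbounded on actual executions. The lower bounds therefore apply to every sound analysis that is at least as precise as exact interval analysis. In particular, every sound analyzer that always terminates fails, on some program with nonlinear statements, to find a finite bound that intervals can prove.

Note that any *given* bound $x\le c$ can be decided. The least invariant is the union of the boxes produced by plain iteration, so a violation appears after finitely many steps. If there is none, enumerating invariants eventually confirms the bound. What is undecidable is whether any bound exists.

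## 6 Conclusions

The following questions remain open.

1. Theorem 4.1 uses products of different variables. Is feasibility still undecidable if $x\lhd y\cdot z$ is replaced by $x\lhd y^2$?
2. What is the smallest number of program variables for which Theorem 5.3 holds?
3. What is the complexity of checking a given bound in the least interval invariant when nonlinear statements are allowed?
4. Suppose an instance of the Integer Controlled LP-Problem has $n$ controlled variables with two options each. Can it be solved in time $(2-\varepsilon)^n$ times a polynomial in its length, for some $\varepsilon>0$?
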